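# Sharp dimension thresholds for AdaGrad and adaptive label thresholding on separable streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for online classifiers trained by AdaGrad without projection depend on the size of the iterates. They therefore do not show that these classifiers learn even linearly separable data. This paper determines when they do. With the hinge loss, diagonal and full-matrix AdaGrad make finitely many mistakes on every bounded stream that is separable with a margin if and only if the dimension $d$ is at most 3. In dimension 4, one fixed stream with twelve distinct examples makes both err in every round, for every step-size and every small offset. No other offset is safe either, and the regret is $\Omega(T^{3/2})$. If the square root in AdaGrad is replaced by a power $p\le 1/2$, the exact condition for convergence is $p(d+1)\le2$. In multi-label classification, learning the label threshold lowers the critical dimension: the second-order adaptive label thresholding algorithm converges on all separable streams if and only if $d=1$.

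## 1. Introduction

In applications such as text categorization and image annotation, examples arrive one at a time and their features occur with very different frequencies. AdaGrad [2, 3] is a standard way to train linear classifiers on such data, since it gives each feature its own learning rate. It is usually run in its mirror descent form, without projection.

Zhai, Tang and Wang [1] use this form for online multi-label classification. Their classifier has one linear score per label and a linear threshold shared by all labels. They train it by gradient descent (FALT) or by diagonal AdaGrad (SALT), and state that both have sub-linear regret. Their bound for SALT, however, has order $(1+Q)\sqrt T$, where $Q$ is the largest squared distance between an iterate and the comparator. Nothing in the algorithm bounds $Q$.

This leaves the most basic question open. The Perceptron makes finitely many mistakes on any bounded stream that is separable with a margin [4]. Does this remain true with adaptive learning rates, and with an adaptive threshold? In this paper we answer both questions. The contributions are the following.

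1. We prove that diagonal and full-matrix AdaGrad have a finite mistake bound in dimension $d\le3$.
2. For $d\ge4$ we construct a separable stream on which both err in every round, with the hinge or the logistic loss. For a general exponent $p$, the boundary between the two cases is $p(d+1)=2$.
3. We show that SALT can have regret $\Omega(T^{3/2})$ on separable streams, which refutes the claim of sub-linear regret in [1]. It fails already for $d=2$, whereas the same algorithm with a fixed threshold converges for $d\le3$.
4. We show that in higher dimension the diagonal method can err in every round of a stream on which the Perceptron errs once.

Section 2 discusses related work and Section 3 fixes the setting. Section 4 states the main results, Section 5 extends them to large margins, and Section 6 concludes. The proofs are in the appendices.

## 2. Related work

**Adaptive methods on unbounded domains.** The closest negative result is due to Orabona and Pál [5], who showed that the mirror descent form of AdaGrad does not have sub-linear regret on an unbounded domain. Their Euclidean example is one-dimensional and uses linear losses, which are unbounded below. By Theorem 1 below, it has no separable counterpart with the hinge loss. The counterexample of Reddi et al. [6] for Adam relies on learning rates that can increase, which never happens in AdaGrad.

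On a fixed smooth convex function with a minimizer, AdaGrad converges without projection [7, 8]. These analyses control the distance to a solution by the accumulated growth of the metric, as in [9], and the first step of our upper bound uses the same idea. Recent work treats generalized smoothness [10] and stochastic convex optimization [11].

**Online classification.** Mistake bounds are known for the second-order Perceptron [12] and other methods with time-varying regularizers [13]. These apply the current preconditioner to the sum of all past updates, whereas the methods studied here apply it only to the latest one. Qian and Qian [14] analyze AdaGrad on separable data with full-batch gradients. Exponents $p<1/2$ were proposed, for a momentum method, in [15]. We know of no earlier result on whether unprojected AdaGrad satisfies the Perceptron convergence theorem.

## 3. Notation and problem setting

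Let $[L]=\{1,\dots,L\}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|w\|_H^2=w^\top Hw$, and $v[j]$ for the $j$th coordinate of $v$. We use two standard facts for $0<p<1$ [16, Chapter V]. First, $0\preceq A\preceq B$ implies $A^p\preceq B^p$. Second, for $A\succeq0$,

$$
A^p=\frac{\sin p\pi}{\pi}\int_0^\infty\bigl(I-\lambda(A+\lambda I)^{-1}\bigr)\lambda^{p-1}\,d\lambda. \tag{1}
$$

**Binary classification.** An example $(x_t,y_t)\in\mathbb R^d\times\{\pm1\}$ enters only through $z_t=y_tx_t$. A stream is *$(R,\gamma)$-separable* if $\|z_t\|\le R$ and $\langle u,z_t\rangle\ge\gamma>0$ for all $t$ and some unit vector $u$. We call $\langle w_t,z_t\rangle$ the *score*. Round $t$ is a *mistake* if its score is at most 0.

Fix a step-size $\eta>0$, an offset $\delta>0$ and an exponent $p\in(0,1/2]$. Adaptive mirror descent, $\mathrm{AMD}(p)$, starts from $w_1=0$ and sets

$$
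w_{t+1}=w_t+\eta\theta_tH_t^{-1}z_t,\qquad H_t=\delta I+G_t^{\,p}. \tag{2}
$$

In the *full* version, $G_t=\sum_{s\le t}\theta_s^2z_sz_s^\top$. In the *diagonal* version, $G_t$ is the diagonal part of this sum. AdaGrad is the case $p=1/2$.

At score $s$, the weight is $\theta_t=\mathbb 1[s<1]$ for the hinge loss and $\theta_t=1/(1+e^s)$ for the logistic loss. In both cases,

$$
\langle w_t,z_t\rangle<1\quad\Longrightarrow\quad\theta_t\in[1/4,1]. \tag{3}
$$

**Multi-label classification.** An example is a pair $(x_t,Y_t)$ with $Y_t\subseteq[L]$, and $\bar Y_t=[L]\setminus Y_t$. For a classifier $W=[w^{(1)},\dots,w^{(L+1)}]$, put $s_i=\langle w^{(i)}-w^{(L+1)},x_t\rangle$. Following [1], the prediction is $\hat Y_t=\{i:s_i>0\}$ and the loss is

$$
f_t(W)=\frac1{|Y_t|}\sum_{i\in Y_t}\max\{0,1-s_i\}+\frac1{|\bar Y_t|}\sum_{i\in\bar Y_t}\max\{0,1+s_i\},
$$

where an empty average is zero. A label is *active* if its term is positive, and only active labels contribute to the gradient. With $\nabla_t^{(i)}$ the gradient for column $i\in[L+1]$, SALT starts from $W_1=0$ and sets

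$$
w_{t+1}^{(i)}[j]=w_t^{(i)}[j]-\frac{\eta\,\nabla_t^{(i)}[j]}{\delta+\bigl(\sum_{s\le t}\nabla_s^{(i)}[j]^2\bigr)^{1/2}}.
$$

A multi-label stream is *separable* if the $x_t$ are bounded and some $U$ has $f_t(U)=0$ for all $t$. On separable streams, in either setting, the regret equals the cumulative loss.

## 4. The main results

### 4.1. Convergence in low dimension

**Theorem 1.** *Let $p(d+1)\le2$. There is a finite $M_0=M_0(d,p,\eta,\delta,R,\gamma)$ such that either version of $\mathrm{AMD}(p)$ with the hinge loss makes at most $M_0$ updates on any $(R,\gamma)$-separable stream. The same holds for any rule that takes $\theta_t\in\{0,1\}$ and updates only when $\langle w_t,z_t\rangle\le1$.*

**Remark 1.** The number of mistakes and the cumulative hinge loss are therefore bounded independently of $T$. The condition comes from comparing two growth rates. Sustaining $t$ updates requires the energy $\|w\|_H^2$ to reach order $t^{2-p}$. The energy can grow only like $\det H$, which is $O(t^{dp})$. AdaGrad with $d=3$ lies exactly on the boundary and needs an additional argument.

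### 4.2. Divergence in high dimension

**Theorem 2.** *Let $p(d+1)>2$. Each stream below has at most $3d$ distinct examples. It works simultaneously for both versions of $\mathrm{AMD}(p)$ and for both losses.*

*(a) There are $\gamma,\delta_0,c>0$, depending only on $d$ and $p$, and a $(1,\gamma)$-separable stream with the following property. For all $\eta>0$ and $\delta\le\delta_0$, every round is a mistake, and*

$$
\langle w_t,z_t\rangle\le-c\,\eta\,t^{1-p} \tag{4}
$$

*for all $t>d$.*

*(b) For any $\bar\eta,\bar\delta>0$ there are $\gamma,c>0$ and a $(1,\gamma)$-separable stream on which (4) holds for all large $t$, whenever $\eta\le\bar\eta$ and $\bar\delta/2\le\delta\le\bar\delta$.*

*In both cases the regret is $\Omega(T^{2-p})$.*

**Remark 2.** Multiplying the examples by $\lambda$ and the offset by $\lambda^{2p}$ multiplies all scores by $\lambda^{2-2p}$, for given weights. A multiple of the stream in (a) thus defeats every step-size and every offset below a prescribed bound, with the same ratio $\gamma/R$. Part (b) shows that no choice of $(\eta,\delta)$ is safe even when the examples are confined to the unit ball.

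**Remark 3.** The stream alternates between two operations. It first lowers the learning rate of a coordinate whose weight has the wrong sign. It then uses that slow coordinate to keep a small example misclassified, while the example drives a fast coordinate much further in the wrong direction. With enough coordinates, the first one is fast again, relative to the new scale, by the time it is reused.

### 4.3. Adaptive label thresholding

**Corollary 1.** *Let $d\ge4$, $L\ge2$ and $\bar\delta>0$. There is a separable stream on which SALT, for all $\eta>0$ and $\delta\le\bar\delta$, predicts $\hat Y_t=\bar Y_t$ in every round $t>d$ and has regret $\Omega(T^{3/2})$. For each fixed $(\eta,\delta)$, the same holds for all large $t$ on a separable stream with $\|x_t\|\le1$.*

**Remark 4.** In these rounds precision and recall are 0, while Hamming loss and ranking loss are 1. The inequality in Theorem 2 of [1] is correct, but here $Q=\Omega(T)$, so it does not give sub-linear regret.

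The threshold stays at zero in Corollary 1. The next theorem shows that learning it is a separate source of instability.

**Theorem 3.** *Let $\eta,\delta>0$.*

*(a) If the threshold $w^{(L+1)}$ is held at zero and $d\le3$, then SALT makes finitely many updates on every separable stream, for every $L$.*

*(b) If the threshold is learned and $d=1$, the same conclusion holds.*

*(c) If the threshold is learned and $d\ge2$, there is a separable stream with $L=4$ and nine distinct examples on which $\hat Y_t\ne Y_t$ for all large $t$ and the regret is $\Omega(T^{3/2})$.*

**Remark 5.** Correcting one label moves the shared threshold, and so creates errors for other labels without lowering their learning rates. The labels then play the role of the extra coordinates in Theorem 2. Known modifications restore $O(\sqrt T)$ regret: one can project onto a box containing the comparator, or use the dual averaging form of AdaGrad [2, 5].

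## 5. Extension to streams with a large margin

The margin in Theorem 2(a) is a very small constant. For the diagonal version, a larger dimension removes this restriction.

**Theorem 4.** *For every $p\in(0,1/2]$ and $\kappa<1$ there is a dimension in which the following holds. For every $\bar\delta>0$ there is an $(R,\gamma)$-separable stream with $\gamma/R\ge\kappa$ on which diagonal $\mathrm{AMD}(p)$ errs in every round, for both losses, all $\eta>0$ and all $\delta\le\bar\delta$. The first feature of this stream is a fixed positive multiple of the label.*

**Remark 6.** For $\kappa>1/\sqrt2$, the bound $R^2/\gamma^2$ of [4] shows that the Perceptron makes only one mistake on this stream.

## 6. Conclusion

The Perceptron convergence theorem holds for unprojected AdaGrad exactly when $d\le3$. For SALT with an arbitrary number of labels, it holds exactly when $d=1$. Lowering the exponent postpones the failure of AdaGrad to a higher dimension but does not remove it.

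Our streams are fixed in advance, but their order is essential and their constants are not optimized. They do not contradict the good performance on shuffled benchmarks reported in [1]. Randomly ordered streams are not covered by the lower bounds, nor is SALT with two or three labels in dimensions 2 and 3.

## Appendix A. Proof of Theorem 1

Delete the rounds without an update, and suppose that at least $M$ rounds remain. For $t\le M$ we then have $\theta_t=1$ and $\langle w_t,z_t\rangle\le1$. Below, $c$ and $C$ are positive constants that depend only on $d,p,\eta,\delta,R,\gamma$ and may change from line to line.

With $H_0=\delta I$, define

$$
\Delta_t=H_t-H_{t-1},\quad \Pi_t=\det H_t,\quad r_t=\frac{\Pi_t}{\Pi_{t-1}},\quad S_t=\sum_{s=1}^t\frac1{\Pi_s},\quad E_t=\|w_{t+1}\|_{H_t}^2.
$$

We have $\Delta_t\succeq0$ and $\|H_t\|\le Ct^p$. Since $r_t=\det(I+H_{t-1}^{-1/2}\Delta_tH_{t-1}^{-1/2})$,

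$$
r_t\ge1+\operatorname{tr}(H_{t-1}^{-1}\Delta_t),\qquad H_t\preceq r_tH_{t-1},\qquad \Delta_t\preceq(1-1/r_t)H_t. \tag{5}
$$

**Step 1: energy.** Put

$$
\Phi_t=\bigl(r_tE_{t-1}-\|w_t\|_{H_t}^2\bigr)+2\eta|\langle w_t,z_t\rangle|.
$$

Both terms are nonnegative by (5). Expanding the update gives

$$
E_t=\|w_t\|_{H_t}^2+2\eta\langle w_t,z_t\rangle+\eta^2\|z_t\|^2_{H_t^{-1}},
$$

so $E_t+\Phi_t\le r_tE_{t-1}+4\eta+\eta^2R^2/\delta$. Dividing by $\Pi_t$ and summing yields

$$
\frac{E_t}{\Pi_t}+\sum_{s\le t}\frac{\Phi_s}{\Pi_s}\le CS_t,\qquad \|w_t\|_{H_t}^2\le r_tE_{t-1}\le C\,\Pi_tS_t. \tag{6}
$$

**Step 2: progress.** The update can be written as $\eta z_s=H_sw_{s+1}-H_{s-1}w_s-\Delta_sw_s$. Sum over $s\le t$ and take the inner product with $u$. By Cauchy–Schwarz and (5),

$$
\eta\gamma t\le\|H_t\|^{1/2}\Bigl(\|w_{t+1}\|_{H_t}+\sum_{s\le t}(1-1/r_s)\|w_s\|_{H_s}\Bigr). \tag{7}
$$

We have $\sum_{s\le t}(1-1/r_s)\sqrt{\Pi_s}=\sum_{s\le t}(\Pi_s-\Pi_{s-1})/\sqrt{\Pi_s}\le2\sqrt{\Pi_t}$. Hence (6) and (7) give

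$$
t^{2-p}\le C\,\Pi_tS_t.
$$

Since $\Pi_t$ is nondecreasing, $S_t\le2S_{t-1}$ for $t\ge2$. Therefore

$$
S_t=S_{t-1}+1/\Pi_t\le S_{t-1}(1+Ct^{p-2}).
$$

The series $\sum t^{p-2}$ converges and $S_1\le\delta^{-d}$, so $S_t\le C$. It follows that

$$
ct^{2-p}\le\Pi_t\le Ct^{dp}\qquad(t\le M). \tag{8}
$$

If $p(d+1)<2$, this bounds $M$.

**Step 3: the boundary case.** Let $dp=2-p$ and put $a_t=\|w_t\|/t^{1-p}$. By (8) and $\|H_t\|\le Ct^p$, all eigenvalues of $H_{t-1}$ and $H_t$ lie in $[ct^p,Ct^p]$. By (6),

$$
a_t\le C,\qquad\sum_{t\le M}\Phi_t\,t^{p-2}\le C. \tag{9}
$$

We claim that

$$
\Phi_t\ge c\,t^{p-1}\|w_t\|^2. \tag{10}
$$

Assume $w_t\ne0$ and write $H=H_{t-1}$. Extend $q_1=w_t/\|w_t\|$ to an $H$-orthogonal basis $q_1,\dots,q_d$ of Euclidean unit vectors, so that $H^{-1}=\sum_iq_iq_i^\top/\|q_i\|_H^2$. Since $z_t^\top H^{-1}z_t\ge c\gamma^2t^{-p}$, some $i$ satisfies $|\langle q_i,z_t\rangle|\ge\beta$, where $\beta\in(0,R]$ is a constant.

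If $i=1$, then $\Phi_t\ge2\eta\beta\|w_t\|$, and (10) follows from $a_t\le C$.

If $i\ne1$, then (5) gives

$$
\Phi_t\ge E_{t-1}\Bigl(\operatorname{tr}(H^{-1}\Delta_t)-\frac{q_1^\top\Delta_tq_1}{\|q_1\|_H^2}\Bigr)\ge E_{t-1}\frac{q_i^\top\Delta_tq_i}{\|q_i\|_H^2}\ge c\|w_t\|^2\,q_i^\top\Delta_tq_i.
$$

It remains to show $q^\top\Delta_tq\ge ct^{p-1}$ for $q=q_i$. We treat the two versions separately.

1. In the diagonal version, the $j$th entry of $\Delta_t$ is at least $p(R^2t)^{p-1}z_t[j]^2$. Moreover $\sum_jq[j]^2z_t[j]^2\ge\beta^2/d$, which gives the bound.

2. In the full version, put $K_\lambda=(G_{t-1}+\lambda I)^{-1}$. By (1) and the Sherman–Morrison formula,
$$
q^\top\Delta_tq=\frac{\sin p\pi}{\pi}\int_0^\infty\frac{(q^\top K_\lambda z_t)^2}{1+z_t^\top K_\lambda z_t}\,\lambda^p\,d\lambda.
$$
For $\lambda\ge2R^3t/\beta$ we have $\|\lambda K_\lambda-I\|\le\beta/(2R)$. The numerator is then at least $\beta^2/(4\lambda^2)$ and the denominator is at most 2. Integrating over this range gives the bound.

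This proves (10). Together with (9), it gives

$$
\sum_{t\le M}a_t^2/t\le C. \tag{11}
$$

For $s$ larger than a constant, the eigenvalue bounds imply $G_{s-1}\succeq csI$. Then $G_s\preceq(1+C/s)G_{s-1}$ and $r_s\le(1+C/s)^d$. Thus $1-1/r_s\le C/s$ for all $s\le M$. Substituting in (7) and applying Cauchy–Schwarz, we get for $t<M$

$$
ct\le t\,a_{t+1}+t^{p/2}\sum_{s\le t}s^{-p/2}a_s\le t\,a_{t+1}+\Bigl(2t\sum_{s\le t}a_s^2\Bigr)^{1/2}.
$$

Hence $c\le a_{t+1}^2+\frac1t\sum_{s\le t}a_s^2$. Divide by $t+1$, sum over $t<M$, and use $\sum_{t\ge s}\frac1{t(t+1)}=\frac1s$. By (11),

$$
c\sum_{t<M}\frac1{t+1}\le2\sum_{s\le M}\frac{a_s^2}{s}\le C.
$$

This bounds $M$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

Put $v_t=w_t/\eta$. We analyze (2) for *arbitrary* weights $\theta_t\in[1/4,1]$ and show, in particular, that every score is below 1. The score in round $t$ depends only on earlier weights. By (3) and induction on $t$, the analysis therefore applies to both losses.

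**The stages.** Index coordinates and unit vectors $e_k$ modulo $d$. Since $p(d+1)>2$, we can fix an integer $N$ such that

$$
\rho:=N^{1-p}\ge600,\qquad 576\cdot20000\cdot N^{2-p(d+1)}\le1/32. \tag{12}
$$

Let $a=20000\rho$ and $\varepsilon=144N^{-dp}/m$, where the integer $m$ is chosen below. For $k\ge1$, *stage $k$* consists of

- $mN^k$ copies of the *small example* $\varepsilon(ae_{k-1}-e_k)$, followed by
- $N^k$ copies of the *axis example* $e_k$.

Put $J_k=\varepsilon mN^k=144N^{(k-d)p}\rho^k$, which does not depend on $m$.

Write $G=A+F$. The diagonal matrix $A$ collects the contributions of examples along an axis, and $F\succeq0$ collects the rest. Call a state *ready for stage $k$* if the following hold.

- (R1) $v[k-1]\le-\rho^{k-1}/8$ and $\|v\|_\infty\le600\rho^{k-1}$.
- (R2) $N^j/16\le A_{jj}\le2N^j$ for $k-d\le j\le k-1$, and $\delta\le N^{(k-d)p}$.
- (R3) $\operatorname{tr}F\le\varepsilon a^2J_k$.

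**Lemma 1.** *Let $m$ be large enough, depending only on $N,d,p$. If the state is ready for stage $k$, then $\langle v_t,z_t\rangle\le-\varepsilon\rho^k$ throughout that stage, and the final state is ready for stage $k+1$.*

*Proof.* We take $m$ so large that $2\varepsilon a\le1$. A small example has squared norm at most $2\varepsilon^2a^2$. Throughout the stage, therefore, $\operatorname{tr}F\le3\varepsilon a^2J_k\le\varepsilon a^2J_{k+1}$, which gives (R3) for $k+1$.

Let $\bar H=\delta I+A^p$. Operator monotonicity gives $\bar H\preceq H\preceq\bar H+(\operatorname{tr}F)^pI$. By (R2), $\bar H\succeq\frac14N^{(k-d)p}I$. Call $\theta_t\bar H_t^{-1}z_t$ the *ideal increment*. At any time in the stage, the accumulated difference between true and ideal increments has norm at most

$$
(N^k+2aJ_k)\cdot16N^{-2(k-d)p}\cdot(3\varepsilon a^2J_k)^p=C\varepsilon^p\rho^k,
$$

where $C$ depends only on $N,d,p$. Choose $m$ so that this error is at most $\rho^{k-1}/32$.

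During the small examples $\bar H$ is constant, with $N^{jp}/4\le\bar H_{jj}\le3N^{jp}$ for $k-d\le j<k$. The ideal increments lower coordinate $k$ by a total between $12\rho^k$ and $576\rho^k$. By (12), they raise coordinate $k-1$ by at most

$$
4aJ_kN^{-(k-1)p}=576\cdot20000\cdot N^{2-p(d+1)}\rho^{k-1}\le\rho^{k-1}/32.
$$

Initially $\|v\|_\infty\le\rho^k$. Including the error, we thus have $v[k-1]\le-\rho^{k-1}/16$ and $|v[k]|\le578\rho^k$ during these rounds. Hence

$$
\langle v_t,z_t\rangle\le\varepsilon(-1250+578)\rho^k\le-\varepsilon\rho^k.
$$

The $i$th axis example has ideal increment at most $(i/16)^{-p}\le4i^{-p}$, and these sum to at most $8\rho^k$. During and after the axis examples,

$$
v[k]\le(1-12+8+1)\rho^k=-2\rho^k.
$$

This gives the remaining score bounds. No coordinate exceeds $578\rho^k$ in absolute value, so (R1) holds for $k+1$. Finally, $A_{kk}$ ends in $[N^k/16,\;N^k+2N^{k-d}]$ and the other entries of $A$ are unchanged, which gives (R2). ∎

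**Proof of Theorem 2(a).** Let $\delta_0=N^{(1-d)p}$. Begin with the $d$ examples $N^{j/2}e_j$ for $j=1-d,\dots,0$. Each has score 0. Afterwards $F=0$, all coordinates of $v$ lie in $[0,1]$, and $v[0]\ge1/8$. The state is ready for stage 1, except that $v[0]$ has the opposite sign.

In stage 1 only, use the small example $\varepsilon(-ae_0-e_1+e_{-1})$. Its three coordinates are distinct because $d\ge4$. The proof of Lemma 1 applies with the sign of coordinate 0 reversed. The ideal increments also move coordinate $-1$, by at most $576\rho$, so $|v[-1]|\le578\rho$. The small examples therefore satisfy

$$
\langle v_t,z_t\rangle\le\varepsilon(-1250+2\cdot578)\rho\le-\varepsilon\rho,
$$

and the final state is ready for stage 2. Continue with stages $2,3,\dots$

Stage $k$ ends by round $d+2(m+1)N^k$. Thus $\rho^k$ is at least a constant multiple of $t^{1-p}$ during that stage, and (4) follows.

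There are $3d$ distinct examples, all of norm at most 1. Each has positive inner product with the vector whose coordinates are $(a/2)^j$, $j=0,\dots,d-1$. For the exceptional small example, this holds because $(a/2)^{d-1}>3a/2$. Since the examples are finitely many, the margin is positive. ∎

**Proof of Theorem 2(b).** Choose $k_0\ge1$ with $\bar\delta\le N^{k_0p}$. Start from $v=0$ with stages $k_0,\dots,k_0+d-1$. In these stages, replace the small examples by $\lceil48\bar\delta\rho^k/\varepsilon'\rceil$ copies of $\varepsilon'(2e_{k-1}-e_k)$.

As $\varepsilon'\to0$, the sum of the norms of all examples in these $d$ stages stays bounded and $\operatorname{tr}F\to0$. Since $\bar H\succeq\delta I$, the total difference between true and ideal increments tends to 0. The convergence is uniform in the weights and in $\delta\ge\bar\delta/2$.

During the new small examples of stage $k$ we have $\bar H_{kk}=\delta$. For small $\varepsilon'$, their ideal increments lower coordinate $k$ by between $12\rho^k$ and $98\rho^k$, and raise coordinate $k-1$ by at most $196\rho^k$. As in Lemma 1, induction gives $\|v\|_\infty\le600\rho^k$ throughout stage $k$, and $v[k]\le-2\rho^k$ during and after its axis examples. The new small examples have score at most $1800\bar\eta\varepsilon'\rho^k$, which is below 1 for small $\varepsilon'$.

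For small $\varepsilon'$ the resulting state is thus ready for stage $k_0+d$. Continue with the ordinary stages, for which Lemma 1 gives (4). All $3d$ examples lie in the unit ball and have positive inner product with $(1,\dots,1)$. ∎

**Proof of Corollary 1.** Fix $Y\subset[L]$ with $|Y|=\lfloor L/2\rfloor$ and present the examples $(z_t,Y)$. While all labels are active, the threshold gradient is $(1-1)z_t=0$. For $i\in Y$, the vector $w^{(i)}$ then follows diagonal $\mathrm{AMD}(1/2)$ with offset $|Y|\delta$. For $i\notin Y$, the vector $-w^{(i)}$ follows it with offset $|\bar Y|\delta$.

Both offsets are at most $L\delta$, and they differ by a factor of at most 2. For the first claim, use Theorem 2(a) rescaled as in Remark 2. For the second, use Theorem 2(b). By induction all labels stay active, and (4) gives the stated predictions and regret. A comparator with columns $\pm u/\gamma$ and threshold zero has no loss. ∎

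## Appendix C. Proof of Theorem 3

**Part (a).** On its active rounds, label $i$ follows (2) with $p=1/2$ and $\theta_t=1$, where $z_t=x_t/|Y_t|$ or $z_t=-x_t/|\bar Y_t|$. In these rounds $\langle w_t^{(i)},z_t\rangle\le1$. If $U$ has zero loss, then $\langle u^{(i)}-u^{(L+1)},z_t\rangle\ge1/L$. Theorem 1 therefore applies to each label.

**Part (b).** Replacing $(x_t,Y_t)$ by $(-x_t,\bar Y_t)$ leaves $f_t$ unchanged. By separability we may thus assume that $0<x_0\le x_t\le R$ and that $Y_t$ is a fixed set. The weights of relevant labels then only increase from 0, and those of irrelevant labels only decrease.

The threshold increases only when an irrelevant label is active, which requires $w^{(L+1)}<1/x_0$. Symmetrically, it decreases only when $w^{(L+1)}>-1/x_0$. Each step is at most $\eta$, so $|w^{(L+1)}|\le1/x_0+\eta$. An active label therefore has $|w^{(i)}|<2/x_0+\eta$. After $n$ active rounds, however,

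$$
|w^{(i)}|\ge\frac{\eta nx_0}{L(\delta+R\sqrt n)}.
$$

This bounds $n$.

**Part (c).** It suffices to take $d=2$, since further coordinates can be set to zero. Put $\omega_i=w^{(i)}/\eta$ for the four labels and $\omega_*=-w^{(5)}/\eta$ for the threshold. Let $v_i=\omega_i+\omega_*$, so that label $i$ has score $\eta\langle v_i,x\rangle$. Labels are indexed modulo 4.

Only relevant labels will ever be active. Coordinate $j$ of each of the five vectors then moves by $\theta x[j]/h$, where

$$
h=4\delta+\Bigl(\sum\theta^2x[j]^2\Bigr)^{1/2}
$$

and the sum runs over that vector's updates so far. An active label has $\theta=4/|Y|$. For $\omega_*$, the weight $\theta$ is the sum of the weights of the active labels.

We use one elementary estimate. If $n$ consecutive updates have the same value $\theta x[j]=\pm\alpha$ and start from denominator $h$, the coordinate moves by an amount between

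$$
\frac{n\alpha}{h+\alpha\sqrt n}\qquad\text{and}\qquad\min\Bigl\{\frac{n\alpha}{h},\,2\sqrt n\Bigr\}. \tag{13}
$$

Also, while one example is repeated, no label's score on it decreases.

**The stages.** Let $\rho$ be a sufficiently large multiple of 32. Let $\varepsilon=72/(m\rho^2)$, with the integer $m$ large in terms of $\rho$. Fix $k_0\ge5$ with $k_0\equiv1\pmod4$, $12\delta\le\rho^{k_0-4}$ and $\eta\rho^{k_0-1}\ge4$.

For $k\ge k_0$, write $V=\rho^{k-1}$. Stage $k$ consists of the following four blocks, all with $Y=[4]$. The last column is verified below.

| Block | Instance | Copies | Active labels |
|---|---|---|---|
| 1 | $(1,0)$ | $(V/32)^2$ | all |
| 2 | $\varepsilon(300\rho,-1)$ | $mV^2$ | all |
| 3 | $(-800,1)$ | $\rho V^2$ | only $k$ |
| 4 | $(-1,1)$ | $\rho^2V^2$ | only $k$ |

Call the examples of block 2, and the first start-up example below, *small*. Let $\hat h_i[j]$ and $\hat h_*[j]$ be the square roots of the sums $\sum\theta^2x[j]^2$ restricted to examples that are not small.

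Through stage $k$, block 2 contributes at most $C\varepsilon\rho^{2k}$ to any such sum, with $C$ depending only on $\rho$. Choose $m$ so that this is at most $(\rho^{k-4}/3)^2$. The small start-up examples will obey the same bound. During stage $k$, every denominator then satisfies

$$
\hat h\le h\le\hat h+\rho^{k-4}. \tag{14}
$$

We maintain the following invariant at the start of stage $k$.

- (I1) Every label has $v_i[1]\le-V/2$ and $\|v_i\|_\infty\le80V$.
- (I2) $\rho^i\le\hat h_i[2]\le5\rho^i$ for $k-4\le i\le k-1$.
- (I3) $V\le\hat h_*[2]\le5V$ and $\hat h_*[1]\le\rho V/2$.

**Start-up.** Let $V=\rho^{k_0-1}$. Repeat the instance $\varepsilon'(-1,1)$ with $Y=[4]$. All labels have the same vector $v_i=(-r,r)$, and we stop as soon as $r\ge V$, so that $r\le V+2$. For small $\varepsilon'$ all labels stay active. By (13), at most $\lceil8\delta V/\varepsilon'\rceil$ rounds are needed, so their contribution to the sums of squares tends to 0 with $\varepsilon'$.

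Next, for $l=1,2,3,4$, present once

$$
x=\rho^{k_0-5+l}\,(901-2l,\,-1),\qquad Y=\{l,\dots,4\}.
$$

Each round moves each coordinate of $v_i$ by at most 2. All scores in these four rounds are thus at most $-\eta V/2\le-1$, so exactly the relevant labels are active. Their weights lie in $[1,4]$, and the threshold has weight 4. For large $\rho$, (I1)–(I3) follow for $k=k_0$.

**Block 1.** By (13), each $v_i[1]$ rises by at most $V/8$, so all labels stay active. Afterwards $\hat h_i[1]\ge V/32$ for every label, and $\hat h_*[1]\ge V/8$.

**Block 2.** Here $\varepsilon mV^2=72V^2/\rho^2$. Each $v_i[1]$ rises by at most $64\cdot300\cdot72\,V/\rho\le V/8$, and so stays in $[-80V,-V/4]$.

Label $k$ is label $k-4$. By (I2) and (14), $\omega_k[2]$ falls by between $12\rho V$ and $72\rho V$. Every other $\omega_i[2]$ falls by at most $72V$, and $\omega_*[2]$ falls by at most $V$. Hence $v_i[2]\ge-73\rho V$ for all labels, and

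$$
\langle v_i,x\rangle\le\varepsilon(-75+73)\rho V<0.
$$

All labels therefore stay active. At the end, $v_k[2]\le80V-12\rho V$, while $|v_i[2]|\le153V$ for $i\ne k$.

**Block 3.** For $i\ne k$ we start with $\langle v_i,x\rangle\ge200V-153V$, so these labels are inactive throughout. By (13),

$$
\langle v_k,x\rangle\le801(80+4\sqrt\rho)V-12\rho V\le-\rho V,
$$

so label $k$ stays active. By (I3), (13) and (14), $\omega_*[2]$ rises by at least $\rho V/(6+\sqrt\rho)\ge153V$. At the end, every label $i\ne k$ has $v_i[2]\ge0$ and $v_i[1]\le-V/4$.

**Block 4.** Labels $i\ne k$ start with score at least $\eta V/4\ge1$ and stay inactive. By (13),

$$
\langle v_k,x\rangle\le2(80+4\sqrt\rho+4\rho)V-12\rho V\le-\rho V,
$$

so label $k$ stays active. Before this block, the denominator of $\omega_*[1]$ is at most

$$
\rho V/2+V/8+800\sqrt\rho\,V+\rho^{k-4}\le\rho V.
$$

Thus $\omega_*[1]$ falls by at least $\rho V/2$, and every label ends with $v_i[1]\le-\rho V/2$.

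**The next invariant.** The movement bounds above give $\|v_i\|_\infty\le80\rho V$, which completes (I1). Both $\hat h_k[2]$ and $\hat h_*[2]$ end in $[\rho V,(5+\sqrt\rho+\rho)V]$, and the other $\hat h_i[2]$ are unchanged. Also $\hat h_*[1]\le2\rho V\le\rho^2V/2$. This proves (I2) and (I3) for $k+1$.

Throughout stage $k$, the relevant label $k$ has score at most $-cV$, for a constant $c>0$. The stage ends by round $O(V^2)$. Every round after the start-up is therefore a mistake with loss $\Omega(\sqrt t)$.

Finally, take $u^{(i)}=(1,\,900-2i)$ for $i\in[4]$ and $u^{(5)}=0$. These give every label a score of strictly correct sign on all nine examples. For the four start-up examples indexed by $l$, this is the sign of $1+2(i-l)$. A large multiple of this classifier has zero loss, so the stream is separable. ∎

## Appendix D. Proof of Theorem 4

Fix $d$ with $p(d+1)>2$ and take the stream of Theorem 2(a). Replace its first $d$ examples by their sum. In the diagonal version, this has the same effect as presenting them separately with equal weights. We obtain a stream with $\|z_t\|^2\le2$ such that

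$$
\langle v_t,z_t\rangle\le-ct^{1-p}\qquad(t\ge2)
$$

for all weights in $[1/4,1]$ and all $\delta\le\delta_0$.

Choose $\tau>0$ with $8\tau^{2-2p}\le c/2$. For an integer $n$, define $\lambda$ by $n\lambda^{2-2p}=1$ and put

$$
\tilde z_t=(\tau,\lambda z_t,\dots,\lambda z_t)\in\mathbb R^{1+nd}.
$$

Let $\delta\le\lambda^{2p}\delta_0$. For given weights, the diagonal algorithm updates the blocks separately. By the scaling in Remark 2, the $n$ copies together contribute at most $-c\eta t^{1-p}$ to the score. The first coordinate contributes at most

$$
\eta\sum_{i<t}\frac{\tau^2}{(i\tau^2/16)^p}\le8\eta\tau^{2-2p}t^{1-p}\le\frac c2\eta t^{1-p}.
$$

The score is thus 0 in round 1 and negative afterwards. By (3), this holds for both losses.

The first unit vector separates the stream with margin $\tau$, and

$$
\|\tilde z_t\|^2\le\tau^2+2n\lambda^2=\tau^2+2\lambda^{2p}.
$$

Since $\lambda\to0$ as $n\to\infty$, a large $n$ gives $\gamma/R\ge\kappa$. A final rescaling covers all offsets up to $\bar\delta$ without changing this ratio. ∎
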